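# A Sharp Threshold for Stochastic Allocation with Bounded Demands and Known Marginals

Claude

*Autonomous unpublished manuscript*

A quantity $S$ of a resource is divided among $n$ activities, which face i.i.d. demand vectors with components between 0 and 1. The objective is the expected time until some allotment is exceeded. We determine how large $S$ must be, as $n\to\infty$, for a rule that knows only the joint demand distribution of every $k$ activities to be nearly optimal for all demand distributions. For fixed $k$ the critical order is $n\log n$. If $k\to\infty$ and $k=o(\sqrt n)$, the best guaranteed fraction of the optimal lifetime jumps from 0 to 1 at $S=(1+o(1))\,n\log n/\log\log k$. The methods are also applied to an inventory system with many outlets.

WE ASK how much of a resource is needed before it can be allocated well on partial information about demand. The setting is that of Mendelson, Pliskin and Yechiali [9], who were led to it by the division of storage space among computer files [8]. A quantity $S$ is divided among $n$ activities, random demands use up the allotments, and the expected time until the first shortage is to be maximized. They proved that, for a fixed demand distribution with finite mean, allocation in proportion to the mean demands is asymptotically optimal as $S\to\infty$. The activities may be dependent in any way, and the rule ignores the dependence.

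One might hope that a rule which uses the covariances, or even the joint distribution of every $k$ activities, would become nearly optimal at a much smaller $S$. We show that little can be gained. Suppose that no demand exceeds one unit per activity, let $n\to\infty$, and judge a rule by the fraction of the optimal lifetime that it guarantees for all demand distributions. A mixture of the proportionate and the equal allocation is nearly optimal once $S/(n\log n)\to\infty$, and for fixed $k$ no rule improves on this order. If $k\to\infty$ and $k=o(\sqrt n)$, the critical quantity is

$$\frac{n\log n}{\log\log k}.$$

With $1+\varepsilon$ times this quantity, some rule guarantees a fraction tending to one. With $1-\varepsilon$ times it, the fraction guaranteed by any rule tends to zero. Thus knowledge of the joint distribution of every $n^{0.49}$ activities saves only a factor of order $\log\log n$. The obstruction disappears when $k/\sqrt n\to\infty$.

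Section 1 defines the rules and their guarantees. Section 2 compares the lifetimes of systems with the same marginals. Nearly optimal rules are given in Section 3, and the matching lower bound is constructed in Section 4. Section 5 treats the inventory model of [9], in which the total quantity is also a decision variable.

## 1. THE ALLOCATION PROBLEM

There are $n\ge2$ activities. The demand vectors are independent copies of a vector $V$ with distribution $F$ on $[0,1]^n$ and mean $\mu\ne0$. The components of $V$ may be dependent. We write $|z|=\sum_i z_i$ and $\mathbf 1=(1,\dots,1)$. Logarithms are natural. For $S>0$, the feasible allocations form the set $D=\{x\ge0:|x|\le S\}$.

Let $X(t)$ be the cumulative demand by time $t$, and put

$$T_F(x)=\min\{t:X_i(t)>x_i\text{ for some }i\},\qquad L_F(x)=ET_F(x),\qquad L_F^*=\sup_{x\in D}L_F(x).$$

By [9, Lemma 1], the distribution of the times between demands affects $L_F$ only through a constant factor, its mean. We may therefore let demands arrive in a Poisson stream of rate 1.

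Wald's identity gives

$$|\mu|L_F(x)=E|X(T)|\le|x|+n,\tag{1}$$

where $T=T_F(x)$. Survival over two successive intervals requires the demand in each to be at most $x$. Hence

$$P(T>t+u)\le P(T>t)P(T>u),\tag{2}$$

and summation over intervals of length $t$ yields

$$L_F(x)\le t/[1-P(T>t)].\tag{3}$$

For $1\le k\le n$, write $F\sim_kG$ if every set of at most $k$ components has the same joint distribution under $F$ and $G$. A *rule of order $k$* assigns to each $F$ a possibly random allocation $x\in D$, whose distribution depends only on the equivalence class of $F$. There is no restriction on computation. The best guarantee of such a rule is

$$R_k(n,S)=\sup_{\text{rules of order }k}\ \inf_F\ \frac{EL_F(x)}{L_F^*}.$$

This is nondecreasing in $k$. It is also nondecreasing in $S$, since a problem with quantity $S'>S$ becomes a problem with quantity $S$ when all demands are multiplied by $S/S'$.

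The proportionate allocation $x=S\mu/|\mu|$ has order 1, but its guarantee is poor however large $S$ is. Let $S\ge n$, and let each demand be for one unit at a single activity. Give each activity $i\ge2$ probability $1/(2S)$, and give activity 1 the remainder. Then $x_i=1/2$ for $i\ge2$, so $L_F(x)\le2S/(n-1)$, although $x_i/\mu_i=S$ for every $i$. Section 3 shows that a small correction achieves $(1-o(1))S$ when $n\to\infty$ and $S/(n\log n)\to\infty$.

Later work on this problem has mainly refined the allocation for a given demand distribution. Ninh and Shen [10] derive optimal rules under a structural condition on the objective. Kordalis and Trevezas [5, Section 7] obtain the second-order correction for a fixed number of activities. The loss from ignoring dependence in other stochastic programs is studied by Agrawal, Ding, Saberi and Ye [1]. The closest work to ours is that of Linial and Nisan [7], who showed that $k\approx\sqrt n$ is the threshold for estimating the probability of a union of $n$ events from intersections of at most $k$ of them. Our question is how much resource can replace the missing information when $k$ is below their threshold.

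## 2. ANALYSIS OF $L_F(x)$

We study the lifetime through the function

$$g_F(t,x)=E\max_i\,[X_i(t)-x_i],\qquad t\ge0,\quad x\in\mathbb R^n.$$

We first show that $g_F$ controls both tails of $T_F$, and then that the marginals of order $k$ nearly determine $g_F$.

The second inequality below is a Poisson form of the bicriterion inequality of Alon et al. [2, Theorem 3]. We derive both inequalities from the Harris–FKG inequality [6, Theorem 20.4]: two square-integrable functions of a Poisson process that are both nonincreasing under the addition of points have nonnegative covariance.

LEMMA 1. *For $x\ge0$, $t\ge0$ and $\sigma>0$,*

$$P(T_F(x)>e^{\sigma}t)\le e^{-\sigma g_F(t,x)},\qquad P(T_F(x)\le e^{-\sigma}t)\le e^{\sigma g_F(t,x)}.$$

*Proof.* Let $f_t=\max_i[X_i(t)-x_i]$, and let $N$ count the demands by time $t$. These demands form a Poisson process on $[0,1]^n$ with intensity $tF$. The process with intensity $e^{-\sigma}tF$ has density $e^{-\sigma N}/Ee^{-\sigma N}$ with respect to it.

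Adding a demand raises $f_t$ by an amount between 0 and 1. Thus $e^{\sigma(f_t-N)}$ and $e^{-\sigma f_t}$ are bounded and nonincreasing, and

$$Ee^{\sigma f_{e^{-\sigma}t}}\cdot Ee^{-\sigma f_t}
=\frac{Ee^{\sigma(f_t-N)}\,Ee^{-\sigma f_t}}{Ee^{-\sigma N}}\le1.$$

The two factors on the left are at least $P(T\le e^{-\sigma}t)$ and $P(T>t)$, respectively. Bound one factor in this way and the other by Jensen's inequality. This gives both assertions, the first after $t$ is replaced by $e^\sigma t$. ∎

The next proof uses the smoothed maximum, as in Chatterjee's Gaussian comparison [3], and a Poisson interpolation of the kind used by Franz and Leone [4].

LEMMA 2. *Let $k\ge2$, $F\sim_kG$ and $\kappa=1-e^{-\sqrt k}$. For all $t\ge0$ and $x\in\mathbb R^n$,*

$$g_G(\kappa t,x)\le g_F(t,x)+2\log n/\log k.$$

*Proof.* Put $\beta=\frac12\log k$ and $\Phi(z)=\beta^{-1}\log\sum_ie^{\beta z_i}$. Then

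$$\max_i z_i\le\Phi(z)\le\max_i z_i+2\log n/\log k.\tag{4}$$

The function

$$Q(w)=\int_1^w\frac{1-(1-u/\sqrt k)^k}{u}\,du$$

is a polynomial of degree $k$, and $\kappa\log w\le Q(w)\le\log w$ on $[1,\sqrt k]$.

Fix $z$. We have $\beta[\Phi(z+v)-\Phi(z)]=\log w(v)$, where

$$w(v)=\sum_i e^{\beta z_i}e^{\beta v_i}\Big/\sum_i e^{\beta z_i}\in[1,\sqrt k]\qquad\text{for }v\in[0,1]^n.$$

Each term in the expansion of $Q(w(v))$ involves at most $k$ components of $v$. Hence $E_GQ(w(V))=E_FQ(w(V))$, and consequently

$$\kappa E_G[\Phi(z+V)-\Phi(z)]-E_F[\Phi(z+V)-\Phi(z)]\le0.\tag{5}$$

Let $X$ and $Y$ be independent demand processes for $F$ and $G$, and put $Z_u=Y(\kappa u)+X(t-u)-x$ for $0\le u\le t$. The derivative of $E\Phi(Z_u)$ is the expectation of the left side of (5) at $z=Z_u$. Thus $E\Phi(Z_t)\le E\Phi(Z_0)$, and (4) completes the proof. ∎

THEOREM 1. *Let $k\ge2$, $F\sim_kG$, $e^{-\sqrt k}\le\delta<1$, and*

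$$\rho=2\log n/\log k+2\delta^{-1}\log(1/\delta).\tag{6}$$

*Suppose that $x\ge0$, $P(T_F(x)>t)\ge\delta$ and $0\le\Delta\le(1-\delta)t$. Then $y=x-\Delta\mu+\rho\mathbf 1$ is nonnegative, and*

$$L_G(y)\ge(1-4\delta)t-\Delta.$$

*Proof.* Put $d=\delta^{-1}\log(1/\delta)$ and $t'=e^{-\delta}t\ge\Delta$. The first inequality of Lemma 1 gives $g_F(t',x)\le d$. Replacing the demand in the last $\Delta$ time units by its mean, we obtain $g_F(t'-\Delta,x-\Delta\mu)\le d$ from Jensen's inequality. By Lemma 2,

$$g_G(\kappa(t'-\Delta),y)\le-d.$$

The left side is at least $-y_i$ for every $i$, so $y\ge0$. By the second inequality of Lemma 1, $T_G(y)$ exceeds $e^{-\delta}\kappa(t'-\Delta)$ with probability at least $1-\delta$. Therefore

$$L_G(y)\ge(1-\delta)^3[(1-\delta)t-\Delta]\ge(1-4\delta)t-\Delta.\qquad∎$$

By (3), the hypothesis on $t$ holds for $t=(1-\delta)L_F(x)$. Thus, for large $k$, an addition of order $\log n/\log k$ to every allotment compensates for almost all the unknown dependence. When $k$ is large compared with $\sqrt n$, the argument of Linial and Nisan [7] shows that no addition is needed.

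LEMMA 3. *If $F\sim_kG$, then $L_G(x)\ge(1-5e^{-k/\sqrt n})L_F(x)$ for every $x\ge0$.*

*Proof.* Let $C_k$ be the Chebyshev polynomial of degree $k$, and put

$$p(z)=C_k\!\left(\frac{n+1-2z}{n-1}\right)\Big/C_k\!\left(\frac{n+1}{n-1}\right).$$

The denominator is at least $\frac12[(\sqrt n+1)/(\sqrt n-1)]^k$. So $p(0)=1$, and $|p|\le\eta=2e^{-2k/\sqrt n}$ on $[1,n]$.

If $Z$ counts the allotments exceeded by a given time, $Ep(Z)$ is the same under $F$ and $G$. The two survival probabilities therefore differ by at most $2\eta$. Write $L=L_F(x)$. By (2) and Markov's inequality,

$$L_G(x)\ge E\min(T_F(x),t)-2\eta t\ge L(1-L/t)-2\eta t.$$

Take $t=L/\sqrt\eta$. ∎

## 3. NEARLY OPTIMAL ALLOCATION

Put $s=S/n$ and $\theta=S/|\mu|$. For $0<\gamma<1$, consider the mixture of the proportionate and the equal allocation,

$$x_i=\gamma\theta\mu_i+(1-\gamma)s.\tag{7}$$

A standard Chernoff bound estimates its lifetime.

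LEMMA 4. *Let $0<\delta<1$ and $\beta=\log(n/\delta)/[(1-\gamma)s]$. The allocation (7) satisfies $L_F(x)\ge(1-\delta)\gamma\theta e^{-\beta}$.*

*Proof.* Let $t=\gamma\theta e^{-\beta}$. Since $e^{\beta v}-1\le\beta e^\beta v$ on $[0,1]$, we have $Ee^{\beta X_i(t)}\le e^{\beta\gamma\theta\mu_i}$. Hence $P(X_i(t)>x_i)\le e^{-\beta(1-\gamma)s}=\delta/n$, and the system survives to time $t$ with probability at least $1-\delta$. ∎

THEOREM 2. *Let $n\to\infty$, with $k\le n$ and $S$ depending on $n$, and fix $0<\varepsilon<1$. Then $R_k(n,S)\to1$ in each of the following cases:*

*(i) $S/(n\log n)\to\infty$, in which case a rule of the form (7) suffices;*

*(ii) $k\to\infty$ and $S\ge(1+\varepsilon)\,n\log n/\log\log k$;*

*(iii) $k/\sqrt n\to\infty$, whatever the value of $S$.*

*Proof.* (i) In Lemma 4 take $\delta=1/n$ and $1-\gamma=\sqrt{(\log n)/s}$. Then $\beta\to0$, so the lifetime is at least $(1-o(1))\theta$, uniformly in $F$. By (1), $L_F^*\le(1+1/s)\theta$.

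(ii) First apply Lemma 4 with $\delta=1/2$ and $(1-\gamma)(1+\varepsilon)=1+\varepsilon/2$. Then $\beta\le(1+o(1))\log\log k/(1+\varepsilon/2)$. For all large $n$ and all $F$, it follows that

$$L_F^*\ge\theta(\log k)^{\varepsilon/4-1}.\tag{8}$$

Now fix any $\delta\in(0,1/8)$ and consider one equivalence class. Its members have the same mean $\mu$. Let $\Lambda$ be the supremum of $L_F^*$ over the class, which is finite by (1). Select a member $F$ and a vector $x\in D$ with $L_F(x)\ge(1-\delta)\Lambda$. With $\rho$ as in (6), assign to the whole class the vector

$$y=x-\Delta\mu+\rho\mathbf 1,\qquad\Delta=n\rho/|\mu|=\theta\rho/s.$$

That is, withdraw $n\rho$ units proportionately and return them equally, so that $|y|=|x|$.

Since $k\le n$, we have $\rho/s=O(\log\log k/\log k)$. By (8), $\Delta\le\delta\Lambda$ for all large $n$, uniformly over the classes. Theorem 1 then applies with $t=(1-\delta)L_F(x)$. It shows that $y\in D$ and that, for every $G$ in the class,

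$$L_G(y)\ge(1-4\delta)(1-\delta)^2\Lambda-\delta\Lambda\ge(1-7\delta)L_G^*.$$

As $\delta$ was arbitrary, $R_k(n,S)\to1$.

(iii) Select $F$ and $x$ as in (ii), and assign $x$ itself to the class. By Lemma 3, $L_G(x)\ge(1-o(1))(1-\delta)L_G^*$ for every member $G$. ∎

## 4. THE LOWER BOUND

The example has two groups of activities. The first is small and contains one block that needs extra resource, but the marginals do not reveal which block it is. The second is large, and its lifetime collapses if a little resource is withdrawn from it. A rule must either neglect most blocks of the first group or withdraw too much from the second.

We describe demand by superposing independent Poisson streams. The total rate need not be 1, since the unit of time does not affect a ratio of lifetimes. The block is concealed by means of Chebyshev polynomials, whose role in such questions goes back to [7].

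LEMMA 5. *Let $k\ge1$, and let $B_1,\dots,B_J$ be disjoint blocks of activities, all of the same size. There are $J$ demand processes on these activities, with zero-one demand vectors, that have the same total rate and the same marginals of order $k$. Process $\ell$ is the superposition of the following independent streams:*

*(i) a stream of rate 1, whose demands will be called shocks;*

*(ii) for each $i\in B_\ell$, a stream of rate $1/(4k^2)$ of single demands, each for one unit at $i$ alone.*

*Proof.* Let $u_j=[1-\cos(j\pi/k)]/2$ for $0\le j\le k$. Lagrange interpolation gives

$$p'(0)=\sum_jw_jp(u_j)\tag{9}$$

for every polynomial $p$ of degree at most $k$, where

$$w_0=-\sum_{i\ge1}\frac1{u_i},\qquad w_j=\frac1{u_j}\prod_{i\ne0,j}\frac{u_i}{u_i-u_j}\quad(j\ge1).$$

The sign of $w_j$ is $(-1)^{j+1}$. For $p(u)=C_k(1-2u)$ we have $p(u_j)=(-1)^j$ and $p'(0)=-2k^2$. Hence $\sum_j|w_j|=2k^2$.

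A shock of process $\ell$ is generated as follows. Draw $j$ with probability $|w_j|/(2k^2)$. Declare $B_\ell$ active if and only if $w_j<0$, and declare each other block active independently with probability $1/2$. Each activity in an active block then demands one unit, independently, with probability $u_j$. All other activities demand nothing.

Consider a set of $d$ activities, $1\le d\le k$, that meets $h$ blocks. Shocks that demand a unit at all its members arrive at rate

$$\frac{2^{-h}}{2k^2}\sum_j|w_j|u_j^d\qquad\text{or}\qquad\frac{2^{-h}}{2k^2}\sum_j(|w_j|-w_j)u_j^d,$$

according as the set misses or meets $B_\ell$. By (9), these rates agree when $d\ge2$. When $d=1$ the second is smaller by $1/(4k^2)$, which the single demands restore.

Thus the probability that a demand vector equals 1 on any given set of at most $k$ activities does not depend on $\ell$. By inclusion-exclusion, these probabilities determine the marginals of order $k$. ∎

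THEOREM 3. *Let $k\ge3$, $K\ge64$ and $a\ge1$ be integers such that*

$$n\ge k^2K^{10}\qquad\text{and}\qquad n\ge(K^{14}\log k)^a.\tag{10}$$

*Then $R_k(n,S)\le54/K$ for every $S\le(1-2/K)an$.*

*Proof.* Put

$$q=\lfloor n/K^3\rfloor,\qquad r=\left\lfloor\frac{\log q}{\log(k^2K^6)}\right\rfloor,\qquad b=\frac r{8K^2},\qquad t_0=\frac b{K^3}.$$

The first condition in (10) gives $q\ge n/(2K^3)\ge\max(k^2K^6,\sqrt n)$. Hence $r\ge1$, and

$$(k^2K^6)^r\le q\le(k^2K^6)^{2r},\qquad r\ge\frac{\log n}{4\log(k^2K^6)}\ge\frac{\log n}{2K\log k}.\tag{11}$$

Let $M=a\lceil16K^{10}a/r\rceil$. The second condition in (10) gives $a\le\log n$, so $M/a\le33K^{11}\log k$. Therefore

$$\binom Ma\le(eM/a)^a\le(K^{13}\log k)^a\le n/K.\tag{12}$$

*The demands.* The first group consists of $K^2$ blocks of $q$ activities. In system $\ell$, where $1\le\ell\le K^2$, this group faces process $\ell$ of Lemma 5.

The second group has $n'$ activities, where $n'$ is the largest multiple of $\binom Ma$ not exceeding $n-K^2q$. By (12), $n'\ge(1-2/K)n$. Label these activities by the $a$-element subsets of $\{1,\dots,M\}$, using every label equally often. For each $j\le M$, demands of type $j$ arrive at rate $Ka/(Mt_0)$. Such a demand is for one unit at every activity whose label contains $j$. Activities outside the two groups have no demand.

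The resulting demand distributions $F_\ell$ are all equivalent under $\sim_k$. Set

$$S_0=8qr+n'(a+b).$$

Since $S_0\ge(1-2/K)an$, it suffices to prove the bound for the quantity $S_0$.

*An allocation that uses $\ell$.* Give $8b$ to each activity of the first group, a further $7r$ to each activity of $B_\ell$, and $a+b$ to each activity of the second group. The total is $S_0$.

Let $N_j$ count the demands of type $j$ by time $b$, and let $Z=\sum_j(N_j-1)^+$. By that time no activity of the second group has used more than $a+Z$. Failure by time $b$ therefore requires one of three events.

(a) More than $8b$ shocks arrive. By Markov's inequality, this has probability at most $1/8$.

(b) Some activity of $B_\ell$ receives more than $7r$ single demands. Each count is Poisson with mean $\lambda=r/(32k^2K^2)$. By (11), the probability is at most

$$q\,(e\lambda/(7r))^{7r}\le(k^2K^2)^{6r}(k^2K^2)^{-7r}\le1/8.$$

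(c) $Z>b$. Each $N_j$ is Poisson with mean $K^4a/M$, so

$$EZ\le\sum_jE\binom{N_j}2=\frac{K^8a^2}{2M}\le\frac b4,$$

and the probability is at most $1/4$.

It follows that

$$L_{F_\ell}^*\ge b/2.\tag{13}$$

*An allocation that does not use $\ell$.* Fix $x\ge0$ with $|x|\le S_0$. We claim that

$$g_{F_\ell}(t_0,x)\ge b\tag{14}$$

for all but at most $4K$ values of $\ell$.

Suppose first that the first group receives less than $Kqr$. Then all but at most $4K$ blocks have an average allotment below $r/4$. Let $B_\ell$ be such a block, and divide $[0,t_0]$ into $r$ equal intervals. A given activity of $B_\ell$ receives a single demand in every interval with probability

$$\left(1-e^{-1/(32k^2K^5)}\right)^r\ge(64k^2K^5)^{-r}\ge(k^2K^6)^{-r}\ge1/q.$$

These events are independent for the $q$ activities. So with probability at least $1/2$, some activity receives at least $r$ single demands. Let $I$ be the activity of $B_\ell$ with the most single demands by time $t_0$, ties being broken at random. Then $EX_I(t_0)\ge r/2$. By symmetry $I$ is uniform on $B_\ell$, so $Ex_I\le r/4$. Hence $g_{F_\ell}(t_0,x)\ge r/4\ge b$.

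Suppose instead that the first group receives at least $Kqr$. The average allotment in the second group is then at most

$$a+b-\frac{(K-8)qr}{n'}\le a+b-\frac{3K}4\cdot\frac r{2K^3}=a-2b.$$

Choose the $a$ types that have occurred most often by time $t_0$, breaking ties at random. Let $I$ be a uniformly chosen activity with this label. By symmetry $I$ is uniform on the second group, so $Ex_I\le a-2b$. Moreover $X_I(t_0)\ge\min(a,N)$, where $N$, the total number of demands of the $M$ types by time $t_0$, is Poisson with mean $Ka$. We have

$$E(a-N)^+\le Ee^{a-N}=e^{a-Ka(1-1/e)}\le e^{-K/2}\le1/(8K^2)\le b.$$

Thus $EX_I(t_0)\ge a-b$, and in this case (14) holds for every $\ell$.

*The ratio.* Whenever (14) holds, Lemma 1 with $\sigma=1$ and inequality (3) give

$$L_{F_\ell}(x)\le\frac{et_0}{1-e^{-b}}\le et_0(1+1/b)\le9eK^2t_0\le25b/K.\tag{15}$$

Together with (13), this shows that the average of $L_{F_\ell}(x)/L^*_{F_\ell}$ over the $K^2$ values of $\ell$ is at most $50/K+4/K$. A rule of order $k$ uses the same distribution of $x$ in all these systems. Its expected ratio is therefore at most $54/K$ in one of them. ∎

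COROLLARY 1. *Let $n\to\infty$ and fix $0<\varepsilon<1$. Then $R_k(n,S)\to0$ in each of the following cases:*

*(i) $k$ is fixed and $S/(n\log n)\to0$;*

*(ii) $k\to\infty$, $k/\sqrt n\to0$ and $S\le(1-\varepsilon)\,n\log n/\log\log k$.*

*Proof.* By monotonicity we may assume $k\ge3$. Fix an integer $K>\max(64,2/\varepsilon)$, and let $a=\lfloor\log n/\log(K^{14}\log k)\rfloor$. For large $n$ we have $a\ge1$, and (10) holds. In case (i), $a$ has order $\log n$. In case (ii), $a=(1+o(1))\log n/\log\log k$. In either case $S\le(1-2/K)an$ eventually, so $\limsup R_k(n,S)\le54/K$. Now let $K\to\infty$. ∎

Theorem 2 and Corollary 1 establish the thresholds announced at the outset. Since the distributions $F_\ell$ differ only by a permutation of the blocks, the lower bound persists if the rule is also told the whole distribution up to a relabeling of the activities.

Far below the threshold the loss is a power of $n$. Suppose $S\le sn$ and $3\le k\le n^{1/2-\varepsilon}$, with $s$ and $\varepsilon$ fixed and positive. Theorem 3, with $a=\lceil2s\rceil$, $\alpha=\min\{\varepsilon/5,1/(15a)\}$ and $K=\lfloor n^\alpha\rfloor$, gives $R_k(n,S)=O(n^{-\alpha})$.

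## 5. APPLICATIONS

In the storage problem of [8], the activities are files and $L_F(x)$ is the expected time until reorganization. The preceding results apply directly when space is measured in units of the largest addition that one transaction can make to one file.

In the inventory model of [9, Section 4], all $n$ outlets are restored to the levels $x$ whenever one of them runs short. Each order costs $A>0$, and stock is held at cost $c>0$ per unit per unit time. There is no bound on $|x|$. We continue to assume demands in $[0,1]^n$. By [9, Lemmas 1 and 5], the cost depends on the times between demands only through their mean, which we take to be 1. The long-run cost per unit time is

$$\varphi_F(x)=cH_F(x)+A/L_F(x),$$

where the average stock $H_F(x)$ is given by

$$H_F(x)=|x|-W_F(x),\qquad W_F(x)=\frac1{L_F(x)}E\int_0^{T_F(x)}|X(u)|\,du.$$

Let $\varphi_F^*=\inf_{x\ge0}\varphi_F(x)$. A rule of order $k$ may now choose any $x\ge0$ and may use $A$ and $c$. Since it can buy the extra stock of Theorem 1, its loss is additive, of order $cn\log n/\log k$, apart from a constant factor on the optimal cost.

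THEOREM 4. *(i) Let $e^{-\sqrt k}\le\delta\le1/24$, and let $\rho$ be as in (6). Some rule of order $k$ chooses levels $y$ such that, for every $G$,*

$$\varphi_G(y)\le(1+16\delta)\varphi_G^*+2cn(\rho+1).$$

*(ii) There is an absolute constant $c_0>0$ with the following property. If $3\le k\le c_0\sqrt n$, then for a suitable value of $A/c$, every rule of order $k$ satisfies, for some $F$,*

$$E\varphi_F(x)\ge2\varphi_F^*+c_0\,cn\log n/\log k.$$

*Proof.* (i) In each class select a pair $(F,x)$ whose cost is within $cn/4$ of the infimum over all members and all levels. Assign $y=x+\rho\mathbf 1$ to the class, and let $G$ be any member. Choose $t$ with $P(T_F(x)>t)=\delta$. By Theorem 1 and (3),

$$L_G(y)\ge(1-4\delta)t\ge L_F(x)/(1+16\delta).\tag{16}$$

Let $U$ have density $P(T_F(x)>u)/L_F(x)$. The Harris–FKG inequality gives $E[|X(u)|;\,T_F(x)>u]\le|\mu|uP(T_F(x)>u)$, so $W_F(x)\le|\mu|EU$. The density is nonincreasing, so the remainder of $U$ modulo $t$ has mean at most $t/2$. Also $P(U\ge jt)\le\delta^j$ by (2). Hence

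$$W_F(x)\le(\tfrac12+2\delta)|\mu|t.\tag{17}$$

Let $Y$ be the demand process for $G$, and let $T=T_G(y)$. Summing the expected jumps of $|Y|^2$ gives

$$E|Y(T)|^2=E\int_0^T\left(2|\mu||Y(u)|+E_G|V|^2\right)du.$$

The left side is at least $(|\mu|L_G(y))^2$ by (1), and $E_G|V|^2\le n|\mu|$. Thus $W_G(y)\ge(|\mu|L_G(y)-n)/2$. With (16) and (17), this yields

$$H_G(y)\le H_F(x)+n\rho+n/2+4\delta|\mu|t.$$

By (1) and (16), $|x|+n(\rho+1)\ge(1-4\delta)|\mu|t$. So (17) gives $|\mu|t\le4[H_F(x)+n(\rho+1)]$. Since $16\delta\le2/3$, we conclude that

$$\varphi_G(y)\le(1+16\delta)\varphi_F(x)+cn\left(\tfrac53\rho+\tfrac76\right).$$

The assertion follows from $\varphi_F(x)\le\varphi_G^*+cn/4$.

(ii) Take $K=600$ and $c_0\le K^{-5}$, so that $n\ge k^2K^{10}$. Use the systems in the proof of Theorem 3 with demand in the first group only. In the unit of time used there, set $A=cqrb$; passing to total rate 1 merely rescales $A$. The allocation that uses $\ell$ has total $8qr$ and lifetime at least $b/2$. Hence $\varphi_{F_\ell}^*\le10cqr$.

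If $|x|<Kqr$, then (15) holds for all but at most $4K$ values of $\ell$. The ordering cost, averaged over $\ell$, is then at least $(K-4)cqr/25$.

Suppose $|x|\ge Kqr$. Demands are zero-one vectors, so the expected time spent with $X_i=j$ before failure is nonincreasing in $j$. To see this, restart the process at the first demand for $i$, when no remaining allotment exceeds its initial value. The time average of $X_i$ before failure is therefore at most $x_i/2$, and the holding cost is at least $Kcqr/2$ for every $\ell$.

In both cases the average of $\varphi_{F_\ell}(x)$ over $\ell$ exceeds $21cqr$. Every rule of order $k$ thus has $E\varphi_{F_\ell}(x)\ge2\varphi_{F_\ell}^*+cqr$ for some $\ell$. By (11), $qr\ge n\log n/(4K^4\log k)\ge c_0n\log n/\log k$. ∎
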